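\documentclass[aps,prb,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rss}{\rho_{\mathrm{SS}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}

\begin{document}

\title{Light cones and universal steady-state spectra\\ in weakly dissipative random Kraus circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It has been proposed that local dissipative circuits share the Wishart-like steady states of structureless random channels. We determine the limiting steady-state eigenvalue distribution of a brickwork circuit on a ring of $L$ qudits, as the dissipation strength $p\to0$ and $L\to\infty$ with $L=O(p^{-3/2})$. The gates are independent Haar unitaries, each followed by non-unital noise that damps both of its sites. The local dimension $q\ge2$ is arbitrary. The distribution is a semicircle for $L\ll p^{-1/2}$, a Gaussian for $p^{-1/2}\ll L\ll p^{-3/2}$, and log-normal for $L\sim p^{-3/2}$. For $L\sim p^{-1/2}$ we find a one-parameter family of laws whose moments are sums over chord diagrams: each chord carries a random space-time point, and crossing chords must be spacelike separated. The noise and the local dimension only set the scales. For fixed $q$, a block of $1\ll n\ll p^{-1/2}$ sites in a chain of any length $L\ge p^{-2}$ has a parameter-free entanglement spectrum, with standardized fourth moment $8/3$. The results for the ring also hold for the Floquet Kraus circuit of S\'a, Ribeiro, Can, and Prosen, which repeats a single gate, provided that it has $d\ge100$ jump operators and $q\to\infty$ first.
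\end{abstract}

\maketitle

\section{Introduction}

A noisy quantum device that runs for a long time forgets its initial state. Unital noise leaves the maximally mixed state behind. Relaxation and reset are not unital, and they leave a nontrivial steady state, whose eigenvalues determine its purity and all of its entropies.

In the absence of spatial structure, this spectrum is a problem of random matrix theory~\cite{bruzda,saRL,review}. Marchenko-Pastur laws appear for random Kraus maps~\cite{source} and for products of independent random channels~\cite{leontica}. Their narrow limit, the semicircle, describes the non-unital part of a generic channel~\cite{pawela}, and related results hold for zero-dimensional open fermionic systems~\cite{parfenov}. S\'a, Ribeiro, Can, and Prosen~\cite{source} asked whether such laws survive in local systems. From exact diagonalization of six-qubit circuits, they suggested that local circuits and structureless maps form one universality class. They attributed the deviations that they saw to the small local dimension.

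What is known analytically about noisy local circuits comes largely from second moments. Operators spread inside a butterfly cone~\cite{nahum,keyserlingk}. Weak noise acting on this cone singles out the scale $p^{-1/2}$~\cite{schuster,jacoby,li}. Under non-unital noise, local observables depend only on the last layers of the circuit~\cite{mele}, and the stationary purity has been compared with that of a global model~\cite{wei}. To our knowledge, the steady-state eigenvalue distribution itself has not been determined for a local random circuit. Two questions therefore remain:
\begin{enumerate}
\item[(i)] For which sizes and dissipation strengths does a local circuit have the steady-state spectrum of a structureless model?
\item[(ii)] What replaces that spectrum otherwise, and is the replacement universal?
\end{enumerate}

We answer both questions in the limit $p\to0$, $L\to\infty$, $L=O(p^{-3/2})$, for independent Haar gates and non-unital noise that damps both sites. The local dimension is arbitrary, so qubits with amplitude damping are included. In this range, the semicircle appears if and only if $pL^2\to0$. At finite $pL^2$ it gives way to a family of laws determined by the causal structure of a $(1+1)$-dimensional cylinder. Longer rings have Gaussian and then log-normal spectra (Theorem~\ref{thm:ring}). For fixed $q$, a similar causal law describes large blocks of $O(p^{-1/2})$ sites in arbitrarily long chains (Theorem~\ref{thm:block}). Finally, the results for the ring hold for the circuit of Ref.~\cite{source} when $d\ge100$ and $q\to\infty$ first (Theorem~\ref{thm:floquet}). At weak dissipation, then, a large local dimension does not remove the effects of locality.

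The mechanism is the following. Every gate injects a small traceless operator, which then spreads and is damped. The steady state is built from these operators. Two of them behave as commuting variables if they were injected at spacelike separation, and as free variables if the separation is timelike. Chord sums with weighted crossings are familiar from noncommutative central limit theorems~\cite{speicher,cebron} and quantum spin glasses~\cite{erdos}. Mixtures of free and commuting variables are known to arise at large local dimension~\cite{morampudi,charlesworth}. At fixed $q$ there is no exact freeness to start from. Our main technical point is that two-replica information nevertheless determines all the moments (Proposition~\ref{prop:clt}).

Section~\ref{sec:model} defines the circuits. Section~\ref{sec:indep} treats independent gates and Sec.~\ref{sec:floquet} a repeated gate. We conclude in Sec.~\ref{sec:concl}. The Appendix proves an operator-norm estimate needed for the repeated gate.

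\section{Weakly Dissipative Brickwork Circuits}
\label{sec:model}

Consider a ring of $L$ sites, with $L$ even, local dimension $q\ge2$, and total dimension $N=q^L$. We write $\tr$ for the normalized trace, $\|O\|_2^2=\tr O^\dagger O$, and $\|O\|$ for the operator norm. Norms, adjoints, and traces of superoperators refer to the inner product $\tr O^\dagger O'$. The \emph{spectral distribution} of a Hermitian matrix is the uniform measure on its eigenvalues. By the Hoffman-Wielandt inequality, the quadratic Wasserstein distance between the spectral distributions of $O$ and $O'$ is at most $\|O-O'\|_2$.

Let $\cE_z(O)=q^{-1}\Tr_zO\otimes\one_z$. The projection onto operators whose support is exactly the set of sites $\omega$ is
\[
P_\omega=\prod_{z\in\omega}(1-\cE_z)\prod_{z\notin\omega}\cE_z .
\]
Its rank is $D_\omega=(q^2-1)^{|\omega|}$, and its range has an orthonormal basis of unitaries (generalized Pauli strings). We use the same notation for the two sites of a gate, whose three nonempty subsets are denoted by $e$.

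Layers are labeled by their \emph{age} $t=0,1,2,\dots$, and the layer of age $0$ acts last. The gate $g=(x,t)$, with $x+t$ even, acts on the sites $x,x+1$ by
\begin{equation}\label{eq:gate}
\phi_g=(\id+p\cL_g)\circ\cU_g,\qquad \cU_g(O)=U_gOU_g^\dagger .
\end{equation}
The $U_g$ are independent Haar unitaries. The $\cL_g$ are independent and identically distributed, independent of the unitaries, and such that $\id+p\cL_g$ is a quantum channel. They may be deterministic. The noise is characterized by
\begin{equation}
X_g=\cL_g(\one),\qquad a_e=\E\|P_eX_g\|_2^2,\qquad
\gamma_e=-\frac{\E\Tr(P_e\cL_g)}{D_e},
\end{equation}
and the final results involve only the three numbers
\begin{equation}
a=\sum_ea_e,\qquad \Gamma=q^{-4}\sum_eD_e\gamma_e,\qquad v=\frac{q^2-1}{q^2+1}.
\end{equation}
These are the non-unitality, the damping rate per gate, and the butterfly velocity. We assume throughout that, for a fixed constant $K$,
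\begin{equation}\label{eq:assume}
\|\cL_g\|\le K,\qquad \|X_g\|\le K,\qquad a\ge1/K,\qquad \gamma_e\ge1/K .
\end{equation}
The last two conditions say that the noise is non-unital and damps both sites. Subject to Eq.~\eqref{eq:assume}, both $q$ and the law of $\cL_g$ may depend on $p$. Except in the proof of Theorem~\ref{thm:block}, all estimates are uniform in these choices.

One example is a qubit circuit with amplitude damping of probability $p$ on every site after every layer. Here $v=3/5$, and $a\to2$, $\Gamma\to1$ as $p\to0$.

Another example is the gate of model KC2 in Ref.~\cite{source},
\begin{equation}\label{eq:kc2}
\phi=(1-p)\,\cU+p\,\Psi,\qquad \Psi(O)=\sum_{j=1}^dM_jOM_j^\dagger ,
\end{equation}
where the $M_j$ are the blocks of a Haar isometry $\mathbb C^{q^2}\to\mathbb C^{dq^2}$, independent of $U$. By right invariance of the isometry, $\cL=\Psi\cU^{-1}-\id$ is independent of $U$. We have $\E\Psi=P_\emptyset$ and $\Psi(\one)\le d$, and the latter implies $\|\Psi\|\le\sqrt d$. Thus $\gamma_e=1$, and the second moment of the isometry gives $a=(d-1)(q^4-1)/(d^2q^4-1)$. For fixed $d\ge2$, Eq.~\eqref{eq:assume} holds uniformly in $q$.

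The steady state $\rss$ is the limit, as $T\to\infty$, of the output of the youngest $T$ layers. For small $p$, Lemma~\ref{lem:forget} shows that this limit exists in mean square and does not depend on the input. It is a random state whose law is stationary.

\section{1D Circuits with Independent Gates}
\label{sec:indep}

\subsection{Steady-State Spectrum}

Call two points $(\xi,\tau)$ and $(\xi',\tau')$ \emph{spacelike} if the distance between $\xi$ and $\xi'$ exceeds $|\tau-\tau'|$. Given a probability measure $\eta$ on such points, put
\begin{equation}\label{eq:moments}
m_r[\eta]=\sum_{\mathcal P}\Pr\big[\text{every two crossing chords of $\mathcal P$ carry spacelike points}\big].
\end{equation}
The sum runs over the pairings of $r$ letters on a circle, and each chord carries an independent point with law $\eta$. Odd moments vanish and $m_{2r}\le(2r-1)!!$, so at most one distribution has these moments. In the cases below, its existence follows from the proofs.

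\subsubsection{The ring}

Define
\begin{equation}\label{eq:lambda}
\lambda=\frac{\Gamma pL^2}{v},\qquad
\mathcal A(\tau)=\int_0^\tau\min(2u,1)\,du,\qquad
\sigma^2=\frac{ap\lambda}{2\Gamma}\int_0^\infty e^{-\lambda\mathcal A(\tau)}d\tau .
\end{equation}
The function $\mathcal A(\tau)$ is the area of a light cone of height $\tau$ on a cylinder of unit circumference. The width satisfies $\sigma^2\asymp\max(p,Lp^{3/2})$.

For $0<\lambda<\infty$, let $\nu_\lambda$ have the moments~\eqref{eq:moments}, where $\eta$ has density proportional to $e^{-\lambda\mathcal A(\tau)}$ on $(\mathbb R/\mathbb Z)\times[0,\infty)$. Let $\nu_0$ be the standard semicircle law and $\nu_\infty$ the standard Gaussian law.

\begin{theorem}\label{thm:ring}
Consider the circuit~\eqref{eq:gate} under the assumptions~\eqref{eq:assume}, and let $p\to0$ and $L\to\infty$.
\begin{enumerate}
\item[(a)] If $Lp^{3/2}\to0$ and $\lambda\to\lambda_*\in[0,\infty]$, the spectral distribution of $(N\rss-\one)/\sigma$ converges weakly, in probability, to $\nu_{\lambda_*}$.
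\item[(b)] If $\sigma\to s\in(0,\infty)$, so that $L\asymp p^{-3/2}$, the spectral distribution of $N\rss$ converges in the same sense to the law of $\exp(s\mathcal G-s^2/2)$, where $\mathcal G$ is a standard Gaussian.
\end{enumerate}
\end{theorem}

The fourth moment of $\nu_\lambda$ is
\begin{equation}
m_4=2+\E\,\big(1-2|\tau-\tau'|\big)_+ ,
\end{equation}
where $\tau$ and $\tau'$ are independent with density proportional to $e^{-\lambda\mathcal A}$. It lies strictly between $2$ and $3$ for $0<\lambda<\infty$. The only symmetric law among the standardized Marchenko-Pastur laws and their narrow limit is the semicircle. Hence $\nu_\lambda$ belongs to that family only at $\lambda=0$.

\subsubsection{A block of a long chain}

Let $\rho_A$ be the reduced steady state of a block $A$ of $n$ consecutive sites. For $0\le\lambda<\infty$, let $\nu^\triangle_\lambda$ have the moments~\eqref{eq:moments}, where $\eta$ has density proportional to $e^{-\lambda\tau^2}$ on the triangle $0\le\tau\le\min(\xi,1-\xi)$. Here distances in $\xi$ are measured on the line.

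\begin{theorem}\label{thm:block}
Consider the circuit~\eqref{eq:gate} under the assumptions~\eqref{eq:assume}, with $q$ fixed. Let $p\to0$ and $n\to\infty$ with $\Gamma pn^2/v\to\lambda_*\in[0,\infty)$, and let $L\ge p^{-2}$ be arbitrary. Put
\[
\sigma_A^2=\frac{ap^2n^2}{2v}\int_0^{1/2}(1-2\tau)\,e^{-\lambda_*\tau^2}d\tau .
\]
Then the spectral distribution of $(q^n\rho_A-\one)/\sigma_A$ converges weakly, in probability, to $\nu^\triangle_{\lambda_*}$.
\end{theorem}

For $1\ll n\ll p^{-1/2}$ the limit has no parameter. A uniform point of the triangle corresponds to an interval $[\xi-\tau,\xi+\tau]$ with two independent uniform endpoints in $[0,1]$. Two points are spacelike when neither interval contains the other, which has probability $2/3$. One finds $m_4=8/3$ and $m_6=161/15$.

\subsection{Sum over Histories}

We start from the two-replica description of operator spreading~\cite{nahum,keyserlingk}. Let $\mathcal B$ be a two-site superoperator independent of $U$. By Schur's lemma, $\E[\cU^\dagger\mathcal B\,\cU]$ is a linear combination of $P_\emptyset$ and $1-P_\emptyset$. With $\pi_e=D_e/(q^4-1)$, this gives
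\begin{equation}\label{eq:schur}
\begin{aligned}
\E[\cU^\dagger P_e\,\cU]&=\pi_e(1-P_\emptyset),\\
\E[\cU^\dagger P_e\,\phi]&=\pi_e(1-p\gamma_e)(1-P_\emptyset),\\
\E[\phi^\dagger P_e\,\phi]&=\pi_e\theta_e(1-P_\emptyset)+p^2a_eP_\emptyset .
\end{aligned}
\end{equation}
Here $\theta_e=1-2p\gamma_e+O(p^2)$, so $\theta_e\le e^{-p\gamma_e}$ for small $p$. Trace preservation gives $P_\emptyset\phi=P_\emptyset$.

Insert $\sum_\omega P_\omega=1$ before and after every layer. Each term of the resulting expansion is a \emph{history}, which declares every wire of the circuit occupied or empty. Now average one layer at a time, starting with the youngest. At each step, a projection $P_\omega$ is pulled back to a linear combination of such projections. Distinct histories are therefore orthogonal for the inner product $\E\tr O^\dagger O'$. This remains true if the two histories are evolved with different maps after the same unitaries.

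The mean square norm of a history is that of its initial component, times one factor for each gate. A gate with an occupied input and output $e$ gives $\pi_e\theta_e$, and it cannot have empty output. A gate with empty input and empty output gives $1$. A gate with empty input and output $e$ is called a \emph{source}, and gives $p^2a_e$.

The following is a version of the effective-depth bound of Ref.~\cite{mele}.

\begin{lemma}\label{lem:forget}
Let $p$ be small enough, depending only on $K$. Apply $T$ layers to a state $\rho$ independent of them, and also to $\one/N$. Let $\delta\rho_A$ be the difference of the two outputs, reduced to a set $A$ of $n\le L$ sites. Then
\[
\E\|q^n\delta\rho_A\|_2^2\le q^{2n}e^{-pT/K}.
\]
\end{lemma}

\begin{proof}
Only histories that start occupied contribute, and these remain occupied. Expanding in Pauli strings gives $\|P_\omega(N\rho)\|_2^2\le D_\omega$. Suppose that before a layer the mean square norm of each component is at most $\beta D_\omega$. In the sum over input supports, a gate with empty output contributes $1$. A gate with output $e$ contributes at most
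\[
(q^4-1)\pi_e\theta_e+p^2a_e\le D_e\,e^{-p/K}.
\]
After the layer, every nonempty component is therefore bounded by $e^{-p/K}\beta D_\omega$. Iterate, and use $\sum_{\omega\subseteq A}D_\omega=q^{2n}$.
\end{proof}

Taking $\rho$ to be the output of still older layers shows that $\rss$ exists. We may compute it from the input $\one/N$. Let $R_J$ be the sum of the histories whose set of sources is the finite set $J$. We obtain the orthogonal expansion
\begin{equation}\label{eq:expansion}
N\rss=\one+\sum_{J\ne\emptyset}R_J .
\end{equation}

The weights $\pi_e$ define a percolation model. Give each gate $h$ an independent mark $e(h)$ with law $\pi$, and call the output wires in $e(h)$ open. Declare a set $I$ of wires to be \emph{reached}. A gate is then reached if one of its inputs is, and the open outputs of a reached gate are reached. For purely unitary evolution, the weight of a history is the probability that its occupied wires are exactly those reached from its initial support.

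\subsection{Butterfly Cones}

\begin{lemma}\label{lem:cone}
Let $L,\ell\to\infty$, and fix $\epsilon,k>0$ and an integer $m$. Let $I$ be a nonempty set of simultaneous wires of bounded diameter. Let $w$ be a wire $u\le k\ell$ layers later, at distance $x$ from $I$. Let $\chi(w)$ be the indicator that $w$ is not reached from $I$. Let $\chi_m(w)$ be the indicator that $w$ is not reached from the set of all wires $m$ layers before it. There are numbers $\delta_m\to0$, independent of $q$, with the following properties.
\begin{enumerate}
\item[(a)] If $x\ge vu+\epsilon\ell$, then $\Pr[\chi(w)=0]=o(1)$.
\item[(b)] If $x\le vu-\epsilon\ell$, then $\Pr[\chi(w)\ne\chi_m(w)]\le\delta_m+o(1)$.
\item[(c)] If $B$ is one wire or two adjacent wires, then $\big|\E\prod_{w\in B}\chi_m(w)-q^{-2|B|}\big|\le\delta_m$ for large $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_u$ be the set of wires $u$ layers earlier from which some wire of $B$ can be reached. A gate with both outputs in $B_u$ contributes both inputs to $B_{u+1}$. A gate with exactly one output in $B_u$ does so if and only if that output is open, which has probability $q^2/(q^2+1)$.

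Thus $B_u$ is an arc until it becomes empty or the whole ring. An end that cuts through a gate moves one site outward with probability $q^2/(q^2+1)$, and one site inward otherwise. The moves are independent, and after the first step both ends always cut through gates. Each end therefore has outward drift $v\ge3/5$, and $q^{-2|B_u|}$ is a martingale.

By Hoeffding's inequality, $\E[q^{-2|B_m|};B_m\ne\emptyset]\le\delta_m$ for large $L$, with $\delta_m$ exponentially small in $m$. The martingale property gives (c). It also shows that the arc first becomes empty after step $m$ with probability at most $\delta_m$.

By Kolmogorov's inequality, up to absorption or step $k\ell$, the ends stay within $o(\ell)$ of their mean positions with probability $1-o(1)$. Take $B=\{w\}$. On this event, $B_u$ misses $I$ in case (a). In case (b), it meets $I$ unless it is empty.
\end{proof}

The memory time of the circuit and the damping factor of a source of age $t$ are
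\begin{equation}\label{eq:ct}
\ell=\max\Big(\frac1{\sqrt p},\frac1{pL}\Big),\qquad
c(t)=\exp\Big[-\frac{\Gamma p}{2}\int_0^t\min(2vu,L)\,du\Big].
\end{equation}
Note that $c(t)^2=e^{-\lambda\mathcal A(vt/L)}$, and that
\begin{equation}\label{eq:sigma}
\sigma^2\sim ap^2\,\frac L2\sum_{t\ge0}c(t)^2\asymp p^2L\ell .
\end{equation}
Let $\mathcal C_t$ be the set of gates reached from one wire during $t$ layers, and put
\[
f(t)=\E\exp\Big[-p\sum_{h\in\mathcal C_t}\gamma_{e(h)}\Big].
\]
Finally, let $\tilde X_g$ be the operator $X_g$ evolved to the end of the circuit by the unitaries alone.

\begin{lemma}\label{lem:damp}
Let $p\to0$ and $L\to\infty$, with $\ell$ as in Eq.~\eqref{eq:ct}.
\begin{enumerate}
\item[(a)] For fixed $k$, uniformly over gates $g$ of age $t\le k\ell$, we have $\E\|R_{\{g\}}-p\,c(t)\tilde X_g\|_2^2=o(p^2)$.
\item[(b)] There are $C,\kappa>0$ such that eventually $f(t)\le Ce^{-\kappa t/\ell}$ for all $t$. If $pL^2\to\infty$, any $\kappa$ can be used, with $C=C(\kappa)$.
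\item[(c)] If the oldest gate in $J$ has age $t$, then $\E\|R_J\|_2^2\le(ap^2)^{|J|}f(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from one or both outputs of a gate. We claim that, uniformly for $t\le k\ell$,
\begin{equation}\label{eq:lln}
p\sum_{h\ \mathrm{reached}}\gamma_{e(h)}+\log c(t)\to0\quad\text{in probability}.
\end{equation}
At most $O(\ell\min(L,\ell))=O(1/p)$ gates can be reached. Of these, $O(\epsilon/p)$ satisfy $|x-vu|<\epsilon\ell$.

By Lemma~\ref{lem:cone}, we may discard the gates outside the butterfly cone $x\le vu$. Inside it, we may replace the indicator that $h$ is reached by $1-\chi_m(w)\chi_m(w')$, where $w,w'$ are the inputs of $h$. The mean total error in Eq.~\eqref{eq:lln} is $O(\epsilon+\delta_m)+o(1)$.

The new summands are bounded and have dependence range $O(m)$. Their mean is
\[
(1-q^{-4})\sum_e\pi_e\gamma_e+O(\delta_m)=\Gamma+O(\delta_m).
\]
Their number is $\frac12\int_0^t\min(2vu,L)\,du+O(t)$, and $pt\to0$. Chebyshev's inequality, followed by $\epsilon\to0$ and $m\to\infty$, proves Eq.~\eqref{eq:lln}.

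By Eq.~\eqref{eq:schur}, the mean square in (a) equals
\[
p^2\sum_ea_e\,\E\Big[\prod_h\theta_{e(h)}-2c(t)\prod_h(1-p\gamma_{e(h)})+c(t)^2\Big],
\]
where $h$ runs over the gates reached from the outputs $e$ of $g$. Both products lie in $[0,1]$. By Eq.~\eqref{eq:lln}, they equal $c(t)^2+o(1)$ and $c(t)+o(1)$ in probability. This proves (a).

The reached set never becomes empty. Restarting from one reached wire gives $f(t+t')\le f(t)f(t')$. Moreover $f(\lceil k\ell\rceil)=c(k\ell)+o(1)$, and $c(\ell)\le e^{-\Gamma/4}$. This proves the first part of (b). If $pL^2\to\infty$, then eventually $c(k\ell)=e^{-\Gamma vk^2/2}$, and taking $k$ large proves the second part.

For (c), fix the outputs of the sources. The remaining sum over histories is the expectation of $\prod_h\theta_{e(h)}$ over the reached gates, restricted to the event that no source is reached. Keep only the factors reached from one output of an oldest source, use $\theta_e\le e^{-p\gamma_e}$, and drop the restriction. The sum over the outputs of the sources gives $(ap^2)^{|J|}$.
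\end{proof}

\subsection{A Central Limit Theorem for Spreading Operators}

\begin{proposition}\label{prop:clt}
Let $L,\ell\to\infty$. Let $b_g\ge0$ be deterministic and summable, with $\sum_gb_g^2=1$ and $\max_gb_g\to0$. Sample $(x,t)$ and $(x',t')$ independently with probabilities $b_g^2$, and assume the following.
\begin{enumerate}
\item[(i)] The variable $t/\ell$ is tight.
\item[(ii)] The laws of $(x,t)$ and $(x+2,t)$ differ by $o(1)$ in total variation.
\item[(iii)] $\lim_{\epsilon\to0}\limsup\Pr\big[\,\big|\mathrm{dist}(x,x')-v|t-t'|\big|<\epsilon\ell\,\big]=0$.
\end{enumerate}
Let $\eta$ be the law of $(x,vt)$, and put $\Sigma=a^{-1/2}\sum_gb_g\tilde X_g$. Then $\tr\Sigma^r-m_r[\eta]\to0$ in probability for every $r$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to pairings.}
Put an independent single-site Haar unitary on every wire. Multiply each $U_g$ on the left by the unitaries on its outputs, and on the right by the inverses of those on its inputs. This preserves the joint law of the $U_g$. Its effect on $\Sigma$ is an overall conjugation, together with a conjugation of each $X_g$ by the unitaries on the outputs of $g$. We may therefore assume that the law of $X_g$ is invariant under single-site rotations. In particular, $\E X_g=0$.

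In the expansion of $\E\tr\Sigma^r$, terms in which some gate occurs exactly once vanish. The remaining terms in which some gate occurs at least three times sum to $O(\max b_g)$. We are left with a sum over pairings. Up to $o(1)$, chord $j$ carries a letter $Y_j=a^{-1/2}\tilde X_{g_j}$, with an independently sampled gate $g_j$ and an independent copy of $X$. The letters are Hermitian and uniformly bounded.

Fix $m$. By (ii), we may sample $g_j$ by first choosing a base point $(x_j,t_j)$ and then shifting $x_j$ by a uniform element of $\{2,4,\dots,2m^2\}$. We condition on the base points. By (i) and (iii), it is enough to treat ages at most $k\ell$, with every two base points at least $\epsilon\ell$ inside or outside each other's butterfly cones. We call these two cases timelike and spacelike. A quantity is \emph{negligible} if it tends to zero when $L,\ell\to\infty$ and then $m\to\infty$.

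\emph{Step 2: two estimates.}
Given the unitaries, the letters are independent. Average over the shift and the copy of $X$ to define
\[
\cT_i(O)=\E_{Y_i}[Y_iOY_i].
\]
Viewed at age $t_i$, this superoperator is diagonal in the supports. Indeed, averaging conjugation over the non-identity Pauli matrices of site $z$ gives $\zeta_z=(q^2\cE_z-1)/(q^2-1)$. By rotation invariance and Schur's lemma,
\begin{equation}\label{eq:T}
\cT_i=\frac1{m^2}\sum_{\rm shifts}\ \sum_e\frac{a_e}{a}\prod_{z\in e}\zeta_z ,
\end{equation}
where $e$ runs over the nonempty subsets of the shifted gate. Thus $\cT_i$ is a contraction for $\|\cdot\|_2$, and $\cT_i(\one)=\one$.

Let $Y_j'$ be a conditionally independent copy of $Y_j$, and put $Z=Y_jY_j'$. We claim that
\begin{align}
\E\|[Y_i,Y_j]\|_2^2&\ \text{ is negligible if $i$ and $j$ are spacelike},\label{eq:space}\\
\E\|\cT_iZ\|_2^2&\ \text{ is negligible if $i$ and $j$ are timelike}.\label{eq:time}
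\end{align}
At age $t_j$, both $Y_j$ and $Z$ are local operators independent of the unitaries. Transport them to age $t_i$. Whether this goes forward or backward in time, it is done by a Haar brickwork, so Lemma~\ref{lem:cone} applies. Its part (a) says that the component of $Y_j$ occupying a site of $Y_i$ is negligible. This proves Eq.~\eqref{eq:space}.

Unless the two shifts coincide, which has probability $m^{-2}$, the operator $Z$ is traceless. All its components then have nonempty support. For each component, we need the mean square of the right side of Eq.~\eqref{eq:T}, with $\cE_z$ replaced by the indicator $\chi$ that the wire is empty. By Lemma~\ref{lem:cone}(b), replacing $\chi$ by $\chi_m$ costs $O(\delta_m)+o(1)$. By part (c), each summand then has mean $O(\delta_m)$. The $m^2$ summands are bounded and have dependence range $O(m)$, so their average has variance $O(1/m)$. This proves Eq.~\eqref{eq:time}.

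\emph{Step 3: removing a chord.}
Choose a chord $j$ that encloses no complete chord. The trace has the form $\tr(Y_jWY_jW')$, where $W=Y_{i_1}\cdots Y_{i_s}$ consists of distinct letters. These are exactly the chords that cross $j$.

If all of them are spacelike to $j$, Eq.~\eqref{eq:space} lets us commute $Y_j$ through $W$. Since $\E_{Y_j}Y_j^2=\one$, the chord disappears.

Otherwise, the average of the trace over $Y_j$ is bounded in modulus by $C\|\cT_jW\|_2$. Because the letters of $W$ are distinct,
\begin{equation}\label{eq:swap}
\E\|\cT_jW\|_2^2=\E\tr\big(Z^\dagger W^\dagger ZW\big)
=\E\tr\big(Z^\dagger\,\cT_{i_s}\cdots\cT_{i_1}Z\big).
\end{equation}
Let $i_u$ be the first letter of $W$ that is timelike to $j$. The $\cT_i$ are contractions, so
\[
\|\cT_{i_s}\cdots\cT_{i_1}Z\|_2\le\|\cT_{i_u}Z\|_2+\sum_{u'<u}\|\cT_{i_{u'}}Z-Z\|_2 .
\]
The first term is negligible by Eq.~\eqref{eq:time}. The others are negligible by Eq.~\eqref{eq:space} and $\cT_i(\one)=\one$.

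By induction, a pairing contributes $1$ if all its crossing chords are spacelike, and $0$ otherwise, up to a negligible error. Hence $\E\tr\Sigma^r=m_r[\eta]+o(1)$.

\emph{Step 4: fluctuations.}
Expand $\E(\tr\Sigma^r)^2$ in the same way. Pairings that do not connect the two traces give $m_r[\eta]^2+o(1)$, by Step 3 applied to each trace. For any other pairing, apply Step 3 to the chords lying within one trace. Either the term is negligible, or we arrive at two nonempty traces, each made of distinct letters. The $m^2$ shifted versions of a letter are mutually orthogonal. Bessel's inequality therefore gives $\E|\tr(Y_{i_1}\cdots Y_{i_s})|^2\le C/m^2$ for distinct letters. The variance of $\tr\Sigma^r$ thus tends to zero.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ring} and~\ref{thm:block}}

\subsubsection{Narrow spectra}

Take $\ell$ from Eq.~\eqref{eq:ct}. By Lemma~\ref{lem:damp}(b,c) and Eq.~\eqref{eq:sigma}, the sets $J$ whose oldest gate has age $t$ have total mean square norm at most
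\begin{equation}\label{eq:tail}
ap^2\frac L2\,f(t)\,(1+ap^2)^{L(t+1)/2}
\le\frac{C\sigma^2}{\ell}\,e^{-\kappa t/\ell}\,e^{C'\sigma^2(t+1)/\ell}.
\end{equation}
The constant $C'$ does not depend on $\kappa$. For the sets with $|J|\ge2$, we may subtract $1$ from the last exponential.

In Theorem~\ref{thm:ring}(a) we have $\sigma\to0$, so the sets with $|J|\ge2$ contribute $O(\sigma^4)$. The differences $R_{\{g\}}-pc(t)\tilde X_g$ are mutually orthogonal. By Lemma~\ref{lem:damp}(a), those of age at most $k\ell$ contribute $o(\sigma^2)$. The older ones contribute $\sigma^2$ times a factor exponentially small in $k$. Therefore
\begin{equation}\label{eq:linear}
\E\Big\|\frac{N\rss-\one}{\sigma}-\Sigma\Big\|_2^2\to0,\qquad b_{(x,t)}\propto c(t).
\end{equation}

These weights are invariant under $x\to x+2$, decay exponentially on the scale $\ell$, and give every age probability $O(1/\ell)$. Proposition~\ref{prop:clt} therefore applies. If $0<\lambda_*<\infty$, the law of $(x/L,vt/L)$ converges to the measure defining $\nu_{\lambda_*}$. If $\lambda_*=0$, then $\ell\gg L$. Two points are then timelike with probability tending to one, so only noncrossing pairings survive. If $\lambda_*=\infty$, then $\ell\ll L$ and all pairings survive. The method of moments and Eq.~\eqref{eq:linear} prove Theorem~\ref{thm:ring}(a). \qed

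\subsubsection{The log-normal regime}

In Theorem~\ref{thm:ring}(b) we have $pL^2\to\infty$, so we may choose $\kappa>2C's^2$ in Eq.~\eqref{eq:tail}. Discarding the sets $J$ that contain a gate older than $k\ell$ then costs a mean square error that vanishes as $k\to\infty$, uniformly along the sequence.

Divide the ring into $m$ nearly equal arcs. By Lemma~\ref{lem:damp}(c), the remaining sets with a source within distance $k\ell+2$ of an end of an arc contribute $o(1)$. Those with two sources in the same arc contribute at most $C_k/m$. For every other $J$, the strict light cones of the sources lie in distinct arcs, so $R_J=\prod_{g\in J}R_{\{g\}}$. The retained part of Eq.~\eqref{eq:expansion} is thus a tensor product
\[
\bigotimes_{j=1}^m(\one+S_j),
\]
where $S_j$ is the sum of the retained single-source terms in arc $j$.

Apply Lemma~\ref{lem:damp}(a) and Proposition~\ref{prop:clt} to each $S_j$. Since $L/m\gg\ell$, its spectral distribution tends to a centered Gaussian. Along a subsequence the variance is $s_k^2/m$, where $s_k\to s$ as $k\to\infty$. The spectral distribution of the tensor product therefore tends to the law of $\prod_{j=1}^m(1+s_k\mathcal G_j/\sqrt m)$, with independent standard Gaussians $\mathcal G_j$. Letting $m\to\infty$ and then $k\to\infty$ proves Theorem~\ref{thm:ring}(b). \qed

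\subsubsection{Blocks}

Let $A=\{1,\dots,n\}$ and $T=\lceil p^{-7/4}\rceil$. Since $n=O(p^{-1/2})$, Lemma~\ref{lem:forget} lets us keep only sources younger than $T$, with mean square error $o(\sigma_A^2)$. Since $L\gg T$, no light cone winds around the ring.

Reducing to $A$ selects the histories whose final support lies in $A$. The set reached from a source never dies out. Every source must therefore lie in the strict backward light cone of $A$, which contains $O(n+t)$ gates of age $t$. The rightmost and leftmost gates reached from a source perform random walks with drifts $v$ and $-v$. By Hoeffding's inequality, the probability of ending inside $A$ is at most $\varpi_t$, where $\varpi_t=1$ for $t\le2n$ and $\varpi_t=Ce^{-t/C}$ for $t>2n$.

The proof of Lemma~\ref{lem:damp}(c), with this event kept for the oldest source, bounds the contribution of the sets with $|J|\ge2$ by
\[
C\sum_{t<T}p^2(n+t)\,\varpi_t\Big(e^{Cp^2(n+t)(t+1)}-1\Big)=O(p^4n^4)=o(\sigma_A^2).
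\]
Here we used $p^2(n+T)\to0$. Single sources older than $2n$ contribute $o(\sigma_A^2)$ as well.

Let $\triangle$ be the set of gates with $vt\le x\le n-vt$. Among the remaining sources, $O(\epsilon n^2)$ lie within distance $\epsilon n$ of its slanted sides. For each of the others, the probability of ending inside $A$ tends to $1$ if $g\in\triangle$, and to $0$ otherwise. Combining this with Lemma~\ref{lem:damp}(a) and orthogonality gives
\[
\E\Big\|(q^n\rho_A-\one)\otimes\one_{A^c}-p\sum_{g=(x,t)\in\triangle}c(t)\tilde X_g\Big\|_2^2=o(\sigma_A^2).
\]
On $\triangle$ we have $c(t)^2=e^{-\Gamma pvt^2}$, and $ap^2\sum_\triangle c(t)^2\sim\sigma_A^2$. Proposition~\ref{prop:clt} applies with $\ell=n$. The law of $(x/n,vt/n)$ converges to the measure defining $\nu^\triangle_{\lambda_*}$. This proves Theorem~\ref{thm:block}. \qed

\section{1D Floquet Kraus Circuits}
\label{sec:floquet}

We now turn to model KC2 of Ref.~\cite{source}. A single gate~\eqref{eq:kc2} is drawn and used at every position and time. The steady state is a fixed point of the map formed by two consecutive layers.

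\begin{theorem}\label{thm:floquet}
Fix $d\ge100$, and set $v=\Gamma=1$ and $a=(d-1)/d^2$ in Eq.~\eqref{eq:lambda}. Let $p\to0$ and $L\to\infty$ as in part (a) or (b) of Theorem~\ref{thm:ring}. There are numbers $q_0(L,p)$ such that the following holds whenever $q\ge q_0(L,p)$. With probability tending to one, the Floquet circuit has a unique steady state. Its spectral distribution has the limit stated in the corresponding part of Theorem~\ref{thm:ring}.
\end{theorem}

We first compare repeated and independent gates at finite times. We then show that the relaxation time stays bounded as $q\to\infty$. In both steps, $L\ge4$, $p$, and $d$ are fixed.

\subsection{Finite Times}

The next lemma is a large-$q$ diagrammatic argument, in the spirit of Refs.~\cite{chan,charlesworth}.

\begin{lemma}\label{lem:finite}
Fix $d\ge2$ and $T$, and apply $T$ layers to $\one$. As $q\to\infty$, the spectral distribution of the output converges in probability to a deterministic law. This law is the same for a repeated gate~\eqref{eq:kc2} as for independent copies of it.
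\end{lemma}

\begin{proof}
The output has norm at most $d^{LT/2}$, so it suffices to compare moments. Take independent $q^2\times q^2$ complex Ginibre matrices $G_j$, with entries of variance $q^{-2}$, and write
\begin{equation}\label{eq:polar}
U=G_0(G_0^\dagger G_0)^{-1/2},\qquad M_j=G_jH^{-1/2},\qquad H=\sum_{j=1}^dG_j^\dagger G_j .
\end{equation}
The limiting spectra of $G_0^\dagger G_0$ and $H$ are compactly supported and have no atom at zero. We may thus replace the inverse square roots by polynomials, with an arbitrarily small error in the Kraus operators in any fixed normalized Schatten norm. By H\"older's inequality, the error in a given moment is then small too.

A moment becomes a finite sum of terms $\tr(W_1W_1^\dagger\cdots W_rW_r^\dagger)$. In $W_i$, every gate contributes alternating words $GG^\dagger G\cdots G$. Apply Wick's formula and draw one circle for each site. Each contraction gives two chords, one joining the left legs and one joining the right legs. A diagram with $n_c$ chords and $n_f$ index loops has weight $q^{n_f-n_c-L}$. By Euler's formula, the exponent is the sum over connected components of
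\[
2-2\,(\text{genus})-2\,(\text{number of circles}).
\]
In a surviving diagram, therefore, no chord joins two circles and no chords cross. In particular, contracted letters belong to the same bond.

Along a circle, let a height increase by one at each $G$ and decrease by one at each $G^\dagger$. Letters of age $t$ move between the heights $t$ and $t+1$. A chord of a noncrossing pairing encloses equally many letters $G$ and $G^\dagger$, so its ends have the same age. Contracted letters thus belong to the same space-time gate. These are exactly the diagrams that survive for independent gates. The same count for a product of two traces shows that the variance vanishes.
\end{proof}

\subsection{Relaxation}

\subsubsection{A single gate}

We show that one gate contracts traceless operators, by a Gaussian comparison of the kind used in Refs.~\cite{pisier,gjn}. Put $\Delta=\sum_{j=1}^d(G_j\otimes\bar G_j-P_\emptyset)$. By Eq.~\eqref{eq:polar},
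\[
\|(1-P_\emptyset)\Psi\|\le\|\Delta\|\,\|H^{-1}\| ,
\]
and $\|H^{-1}\|\to(\sqrt d-1)^{-2}$ in probability.

By Jensen's inequality, the Schatten moments of $\Delta$ do not decrease if $P_\emptyset$ is replaced by an independent copy $G_j'\otimes\bar G_j'$. Rotating $(G_j,G_j')$ by $\pi/4$ then gives the first inequality in
\[
\E\Tr|\Delta|^{2r}\le4^r\,\E\Tr\Big|\sum_jG_j\otimes\bar G_j'\Big|^{2r}
\le(4d)^r\big(\E\Tr|G_1|^{2r}\big)^2 .
\]
For the second, expand the trace into a sum of squares of mixed Ginibre moments. By Wick's formula, each mixed moment lies between $0$ and $\E\Tr|G_1|^{2r}$, and their sum is $d^r\,\E\Tr|G_1|^{2r}$.

Take $r\sim\log^2q$, for which $(\E\Tr|G_1|^{2r})^{1/2r}\to2$. We obtain $\|\Delta\|\le8\sqrt d+o(1)$ in probability. For $d\ge100$ we have $8\sqrt d/(\sqrt d-1)^2\le80/81$. Hence, with probability tending to one,
\begin{equation}\label{eq:contract}
\|\phi(1-P_\emptyset)\|\le\beta:=1-p/100 .
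\end{equation}

\subsubsection{The circuit}

Equation~\eqref{eq:contract} controls operators that occupy every site. The next lemma shows that a traceless operator cannot have an empty site at two distant times. It is proved in the Appendix. From now on $P_\emptyset$ refers to the whole ring, and $\Phi_t$ denotes $t$ consecutive layers.

\begin{lemma}\label{lem:holes}
Fix $d\ge2$, $t\ge2L+2$, and two sites $x,y$. Then $\|\cE_y\Phi_t\cE_x(1-P_\emptyset)\|\to0$ in probability as $q\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:floquet}]
Let $P$ project onto operators of full support, and put $Q=1-P-P_\emptyset$. By Eq.~\eqref{eq:contract}, $\|\Phi_1P\|\le\beta$. We also have $\|\Phi_1\|\le d^{L/4}$. Since $1-P=\sum_x\cE_x\prod_{z<x}(1-\cE_z)$, Lemma~\ref{lem:holes} gives $\|Q\Phi_tQ\|\to0$ for $t\ge2L+2$.

Insert $P+Q$ before and after every layer of $\Phi_T(1-P_\emptyset)$. Sort the terms by the first and last occurrence of $Q$. If these are at least $2L+2$ layers apart, the term is $o(1)$. In every other term, all but $2L+2$ layers act on the range of $P$. Thus
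\[
\|\Phi_T(1-P_\emptyset)\|\le C_{L,d}\,T\beta^{T-2L-2}+o(1).
\]
Choose an even $T$, independent of $q$, that makes the first term smaller than $1/4$. With probability tending to one, the steady state is unique and
\[
\|N\rss-\Phi_T^{\,j}(\one)\|_2\le C\,2^{-j}\qquad\text{for all }j,
\]
with $C$ independent of $q$.

For independent gates, and $(L,p)$ far enough along the sequence, Eq.~\eqref{eq:tail} also gives convergence to the steady state uniformly in $q$. By Lemma~\ref{lem:finite}, the distance between the two steady-state spectral distributions therefore tends to zero in probability as $q\to\infty$.

Choose $q_0(L,p)\ge L$ so that, for $q\ge q_0$, the bounded Lipschitz distance between the rescaled distributions is at most $p$ with probability at least $1-p$. Theorem~\ref{thm:ring} allows $q$ to vary with $p$, and the result follows.
\end{proof}

The condition $d\ge100$ was used only in Eq.~\eqref{eq:contract}. For every $d\ge2$, the same limits hold for the state obtained from $\one/N$ after $T$ layers, if $q\to\infty$ first and $T\to\infty$ second.

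\section{Conclusions}
\label{sec:concl}

At weak dissipation, the steady-state spectrum of a random brickwork circuit is universal, and its shape is set by geometry. An injected operator survives for a time $\ell$. If it can circle the ring many times in that time, the circuit behaves like a structureless model. Otherwise, some injected operators commute, and the butterfly cone decides which. The noise and the local dimension enter only through $a$, $\Gamma$, and $v$. For qubits with amplitude damping, the crossover variable is $\lambda\simeq5pL^2/3$. Products of injected operators become important at the longer scale $L\sim p^{-3/2}$, where they produce a log-normal spectrum.

Several regimes lie outside these results. We have not treated fixed $p$, or the spectrum of the whole ring for $L\gg p^{-3/2}$. For a repeated gate our proof needs $q\to\infty$ first, so it does not cover the regime $Np\lesssim1$ studied in Ref.~\cite{source}. Finally, our theorems concern the eigenvalue density. Whether the level spacings of these steady states follow Wigner-Dyson statistics remains open.

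\appendix*
\section{Empty Sites at Distant Times}

We prove Lemma~\ref{lem:holes}. Number the layers $1,\dots,t$ in the order in which they act. Put $F=\cE_y\Phi_t\cE_x$, and let $F'$ be the same product with $P_\emptyset$ inserted after layer $L+1$. Trace preservation gives $F'(1-P_\emptyset)=0$. It therefore suffices to show that $\|F-F'\|\to0$.

\subsection{Gaussian expansion}

We use the following inequality. It is Gaussian decoupling~\cite{delapena} combined with the iterated noncommutative Khintchine inequality~\cite{haageruppisier,bandeira}. Let
\[
Y=\sum A_{i_1\dots i_s}\,{:}\xi_{i_1}\cdots\xi_{i_s}{:}
\]
be a Wick-ordered polynomial in $m$ independent standard Gaussians, with $D\times D$ matrix coefficients. A \emph{flattening} $Y^\flat$ is a block matrix obtained from $A$ by attaching each of the indices $i_1,\dots,i_s$ either to the rows or to the columns. Then
\begin{equation}\label{eq:nck}
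\E\|Y\|\le C_s\,[\log(2Dm)]^{s/2}\max_\flat\|Y^\flat\| .
\end{equation}

A Haar unitary can be coupled to a GUE matrix with the same eigenvectors, by matching ordered eigenphases with ordered eigenvalues. It is then within $o(1)$ in norm of a continuous function of that matrix; compare Ref.~\cite{ht}. The $q^2\times q^2$ blocks of a GUE matrix of size $dq^2$ are linear combinations of independent GUE matrices of size $q^2$.

Hence, with probability tending to one, each Kraus operator is within $\epsilon$ in norm of a polynomial of bounded degree in independent GUE matrices. The normalized traces of the Kraus operators tend to zero, so we may subtract the scalar means of these polynomials at a cost $O(\epsilon)$. This changes $F$ and $F'$ by $O(\epsilon)$. It is thus enough to treat the case where each gate acts by one left multiplication and one right multiplication by mean-zero polynomials. We call these its \emph{ket factor} and \emph{bra factor}.

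By Wick's theorem, $F$ is a finite sum of Wick-ordered terms $F_{\mathcal P}$ with bounded coefficients. Here $\mathcal P$ specifies a monomial in each factor and a partial pairing of all the letters. The terms in which some factor is entirely paired within itself cancel, because its mean is zero. We omit them, and expand $F'$ in the same way.

\subsection{Power counting}

For a flattening of $F_{\mathcal P}$, the quantity $\Tr|F_{\mathcal P}^\flat|^{2r}$ is a single diagram. It consists of $2r$ alternately reflected copies of the circuit, drawn on $2L$ circles: one ket circle and one oppositely oriented bra circle for each site. Every letter left unpaired by $\mathcal P$ is contracted with its own mirror image, across either the input or the output. Each contraction gives two chords, joining left leg to left leg and right leg to right leg. Each $\cE_z$ is one chord between the two circles of site $z$.

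The value of the diagram is $q^{n_f-n_c}$, where $n_f$ counts index loops and $n_c$ counts chords. Deleting a chord changes $n_f$ by one, so it never decreases this value.

A chord with both ends on one circle encloses a short arc, which lies in at most two adjacent copies. Consider the following \emph{defects}:
\begin{enumerate}
\item[(D1)] such an arc contains exactly one end of another chord;
\item[(D2)] a circle is joined to two different circles;
\item[(D3)] two chords between the ket and bra circles of one site have opposite time orders at their two ends.
\end{enumerate}

Suppose that there is a defect, and let $r$ be large and even. Keep the two offending chords, repeated with a period of four copies, and delete all other chords. This leaves $r$ chords. In each of the three cases, no chord joins adjacent ends, and no two chords are adjacent and parallel. Every index loop that meets a chord therefore runs along at least three chord sides, and $n_f\le2L+2r/3$. Letting $r\to\infty$ gives
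\[
\|F_{\mathcal P}^\flat\|\le q^{-1/6}.
\]
The same bound holds for the corresponding flattening of $F'_{\mathcal P}$, whose diagram only has additional chords. If every flattening has a defect, Eq.~\eqref{eq:nck} shows that both $F_{\mathcal P}$ and $F'_{\mathcal P}$ tend to zero in norm.

\subsection{Diagrams without defects}

It remains to show that $F_{\mathcal P}=F'_{\mathcal P}$ if some flattening has no defect. Call a contraction \emph{external} if it leaves its factor. Every factor has one. A \emph{chain} is a sequence of gates in consecutive layers, each sharing a site with the next. Let $\mathcal D$ be the set of gates lying on a chain from the first-layer gate at $x$ to the last-layer gate at $y$. Since $t\ge2L+2$, the set $\mathcal D$ contains all of layer $L+1$.

First, no external chord has both ends on the same circle within one copy. Otherwise, choose one that spans the fewest layers. Its ends belong to the same bond, so it encloses an entire factor of an intermediate layer. Since (D1) is absent, the external chord of that factor lies inside the arc and spans fewer layers. This is a contradiction.

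Second, no factor in $\mathcal D$ has a mirror contraction. Suppose that one crosses the output. Its two chords enclose the two adjacent factors of the next layer. By the absence of (D1) and the first observation, these factors also have mirror contractions across the output. Following a chain, we reach a chord that encloses one end of the chord $\cE_y$. This is a defect (D1). The input is treated in the same way, using $\cE_x$.

All external chords of factors in $\mathcal D$ therefore join different circles. The ket and bra circles of site $x$ are joined by $\cE_x$. Since (D2) is absent, the external contractions of the first-layer gate at $x$ join ket to bra on the same bond. They then join the two circles of the other site of that bond as well. Continuing along chains, we find that every external contraction of a factor in $\mathcal D$ joins ket to bra on the same bond.

Now take any such contraction. Extend its gate to a chain of $t$ gates in $\mathcal D$, and choose an external contraction on the same side for each of the other gates. Consecutive partners share a site and lie on different bonds. Since (D3) is absent, their layers increase strictly. These layers must be $1,\dots,t$, so every partner belongs to the same gate as the original letter.

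In layer $L+1$, the letters of each gate are thus contracted only within its own ket and bra factors. Consider the last contraction between these two factors. It is last on both sides, by the absence of (D3). By the absence of (D1), the letters after it are contracted among themselves and give scalars. The contraction itself acts as $\cE_z\cE_{z+1}$ on the bond. The output of layer $L+1$ is therefore a multiple of the identity, and inserting $P_\emptyset$ changes nothing. Hence $F_{\mathcal P}=F'_{\mathcal P}$, which proves Lemma~\ref{lem:holes}. \qed

\end{document}
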